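# Global convergence of a quadratic programming decomposition algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bencteux, Cancès, Hager, and Le Bris studied a decomposition algorithm for minimizing a sum of two quadratic forms over pairs of orthogonal unit vectors. They proved that a subsequence of the iterates approaches a stationary point when the minimizers are nondegenerate and the starting point is near them. We prove that the entire sequence converges to a stationary point, for all symmetric matrices and all feasible starting points, provided that each subproblem returns a solution nearest to the current vector. An example shows that the algorithm can cycle when ties are broken arbitrarily. For almost every pair of matrices of order at least three, we also show that the stepsize restriction can be removed, that convergence is linear, and that almost every starting point leads to a strict local minimizer.

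**Key-words:** quadratic programming, orthogonality constraints, decomposition algorithm, global convergence, Łojasiewicz inequality

## 1 Introduction

The multilevel domain decomposition method [4] for electronic structure calculations grew out of an algorithm for the model problem

$$\min\; F(u,v):=u^TH_1u+v^TH_2v\quad\text{subject to}\quad \|u\|=\|v\|=1,\quad u^Tv=0. \tag{1}$$

Here $H_1$ and $H_2$ are symmetric matrices of order $n\ge2$, and $\|\cdot\|$ is the Euclidean norm. The eigenvalues of $H_i$ are denoted $\epsilon_{i1}\le\dots\le\epsilon_{in}$. A local convergence theory for this algorithm was given in [6]. This paper supplies a global one.

The algorithm is built from three *moves*. A *$u$-solve* replaces $u$ by a minimizer of $z^TH_1z$ over the unit vectors $z\perp v$. A *$v$-solve* is defined symmetrically. A *rotation* replaces $(u,v)$ by

$$(u\cos\theta-v\sin\theta,\;\; u\sin\theta+v\cos\theta). \tag{2}$$

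Let $f(\theta)$ be the value of $F$ at (2). The angle minimizes $f$ among those $\theta\in(-\pi/2,\pi/2)$ for which $\tan\theta$ lies between $0$ and $-\rho f'(0)$, where $\rho>0$ is fixed. The stepsize of [6] is $|\tan\theta|$. We write $\rho=\infty$ for the unrestricted rule, in which $\theta\in[-\pi/2,\pi/2]$ is a global minimizer of $f$, and $\theta=0$ if $f$ is constant.

> Given a feasible $\mathbf x_0$, for $k=0,1,2,\dots$
>
> *Local step.* If $k$ is even, apply a $u$-solve to $\mathbf x_k$ to get $\mathbf p_k$, then a $v$-solve to get $\mathbf y_k$. If $k$ is odd, reverse the order of the solves.
>
> *Global step.* Apply a rotation to $\mathbf y_k$ to get $\mathbf x_{k+1}$.

Figure 1: The algorithm of [6].

Theorem 1 of [6] produces a stationary accumulation point under three assumptions: $\rho<\infty$, the global minimizers satisfy a nondegeneracy condition, and $\mathbf x_0$ is close to the solution set. As reported in [6], Barrault [3] treated arbitrary starting points when $H_1=H_2$ and $\epsilon_{13}-\epsilon_{12}\ge\epsilon_{12}-\epsilon_{11}$.

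Later work on related methods relies on properties that the solves lack. Gao, Liu, Chen, and Yuan [8] and Wang, Gao, and Liu [13] combine column updates with a rotation, and require each column update to lower the objective by a fixed multiple of its squared length. Peng and Vidal [12] analyze exact block minimization on products of manifolds when the block minimizers are unique. Xu [14] proves convergence of an alternating singular vector iteration under a spectral gap condition at an accumulation point. In (1) the blocks are coupled by a constraint, and the spectral gap of a subproblem can close. A solve may then travel a long way while hardly changing $F$.

We make no assumption on these gaps. As in [14], we specify how ties are broken:

**(N)** *Each solve returns a minimizer nearest to the vector that it replaces.*

When the minimizer is unique up to sign, (N) only selects the sign, which affects nothing but the signs of later iterates. The principal result is as follows.

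**Theorem 1.** *Let $H_1$ and $H_2$ be any symmetric matrices, let $0<\rho<\infty$, and assume (N). For every feasible $\mathbf x_0$, the sequence $\mathbf x_k$ converges to a stationary point $\mathbf x_*$ of (1), and*
$$F(\mathbf x_k)-F(\mathbf x_*)=O(k^{-1-\alpha})\quad\text{for some }\alpha>0.$$
*If $\mathbf x_0$ is close enough to the solution set, then $\mathbf x_*$ is a global minimizer.*

Without (N) or the stepsize restriction, the conclusion of [6] can fail at only one value of the objective.

**Theorem 2.** *Let $0<\rho\le\infty$, and let the solves return arbitrary minimizers. Then $F(\mathbf x_k)\le\epsilon_{12}+\epsilon_{22}$ for $k\ge1$. If this inequality is strict for some $k$, then a subsequence of $\mathbf x_k$ or of $\mathbf y_k$ converges to a stationary point. When $\rho<\infty$, it can be taken from $\mathbf x_k$.*

For generic matrices, more is true.

**Theorem 3.** *Let $n\ge3$ and assume (N). For Lebesgue almost every pair $(H_1,H_2)$ and every $\rho\in(0,\infty]$, the sequence $\mathbf x_k$ converges R-linearly to a stationary point from every feasible $\mathbf x_0$. For almost every feasible $\mathbf x_0$, the limit is a strict local minimizer.*

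**Remark 1.** Theorem 2 contains Theorem 1 of [6] and removes its nondegeneracy assumption. Indeed, if $\min F<\epsilon_{12}+\epsilon_{22}$, the strict inequality holds near the solution set. Otherwise every $\mathbf x_k$ with $k\ge1$ is a global minimizer.

**Remark 2.** On numerical evidence, it was suggested in [6] that the stepsize restriction is unnecessary. Theorem 3 confirms this for generic matrices.

Section 2 introduces a measure of stationarity. Section 3 bounds it by the decrease of $F$ and proves Theorem 2. Section 4 studies a power iteration that arises when a spectral gap closes. Theorems 1 and 3 are proved in Sections 5 and 6, and Section 7 contains examples. Throughout, $C$ denotes a positive constant independent of the iteration number.

## 2 Optimality conditions

The feasible set $\mathcal M$ is a compact analytic manifold of dimension $2n-3$. Its tangent vectors at $(u,v)$ are $(\xi-\theta v,\eta+\theta u)$, with $\xi$ and $\eta$ orthogonal to both $u$ and $v$. Put $D=H_1-H_2$, and associate with $(u,v)$ the quantities

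$$s=u^TH_1u,\quad t=v^TH_2v,\quad r=u^TDv,\quad q=v^TDv-u^TDu,\quad \omega=\sqrt{q^2+4r^2}.$$

The derivative of $F$ along the tangent vector above is $2(\xi^TH_1u+\eta^TH_2v-\theta r)$. Hence the norm of the gradient of $F$ on $\mathcal M$ is equivalent to

$$\mathcal E(u,v)=\|\Pi H_1u\|+\|\Pi H_2v\|+|r|,\qquad \Pi=I-uu^T-vv^T. \tag{3}$$

The function $\mathcal E$ is Lipschitz continuous, is unaffected by the signs of $u$ and $v$, and vanishes exactly at the stationary points.

We use the Łojasiewicz gradient inequality [11] in the following form, obtained by covering a compact level set with finitely many neighborhoods. For each value $F_*$ of $F$, there are $\vartheta\in[1/2,1)$ and $C$ such that

$$|F(\mathbf x)-F_*|^{\vartheta}\le C\,\mathcal E(\mathbf x)\quad\text{whenever } |F(\mathbf x)-F_*| \text{ is small enough}. \tag{4}$$

If the Hessian of $F$ on $\mathcal M$ is nonsingular at every stationary point, Taylor's theorem gives $\vartheta=1/2$.

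## 3 The local step and the global step

Let $H$ be symmetric with eigenvalues $\epsilon_1\le\dots\le\epsilon_n$. For a unit vector $a$, define
$$\lambda(a)=\min\{z^THz:\ \|z\|=1,\ z\perp a\}.$$
Any minimizer $z^+$ satisfies $Hz^+=\lambda(a)z^++\mu a$, with $\mu=a^THz^+$.

**Lemma 1.** *Let $z\perp a$ be a unit vector, and put $d=z^THz-\lambda(a)$.*

- *(a) The function $\lambda$ is Lipschitz continuous, with values in $[\epsilon_1,\epsilon_2]$.*
- *(b) $\|(I-zz^T-aa^T)Hz\|^2\le(\epsilon_n-\epsilon_1)\,d$.*
- *(c) $(\epsilon_2-\lambda(a))\min_\pm\|z^+\pm z\|^2\le2d$.*
- *(d) If $\epsilon_1<\epsilon_2=\lambda(a)$, then $a$ is orthogonal to the eigenspace of $\epsilon_2$.*

*Proof.* Parts (a) and (d) are contained in the analysis of [6], and we include short proofs. The range in (a) follows from eigenvalue interlacing. The plane rotation taking $a$ to $a'$ moves unit vectors by at most $\|a-a'\|$, which gives Lipschitz continuity.

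Let $M\succeq0$ be the compression of $H-\lambda(a)I$ to $a^\perp$. Then $\|Mz\|^2\le\|M\|d$, which yields (b). Also $Mz^+=0$, and by interlacing the other eigenvalues of $M$ are at least $\epsilon_2-\lambda(a)$. Thus $d\ge(\epsilon_2-\lambda(a))(1-(z^Tz^+)^2)$, which yields (c).

Finally, suppose an eigenvector for $\epsilon_2$ is not orthogonal to $a$. Adding a suitable multiple of it to an eigenvector for $\epsilon_1$ gives a vector in $a^\perp$ with Rayleigh quotient below $\epsilon_2$. This proves (d). □

**Lemma 2.** *Suppose a rotation lowers $F$ by $d$. Then $|r|\le C\sqrt d$ both before and after the rotation. If $\rho<\infty$, then $\tan^2\theta\le2\rho d$. If $\rho=\infty$, then $d=\omega\sin^2\theta$. When $r\ne0$ before the rotation,*

$$\tan\theta=r\min\{2\rho,\ 2/(\omega+q)\}. \tag{5}$$

*Proof.* Choose $\theta_*\in[-\pi/2,\pi/2]$ with $\omega\cos2\theta_*=q$ and $\omega\sin2\theta_*=2r$. Then
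$$f(\theta)=f(0)+q\sin^2\theta-r\sin2\theta=f(\theta_*)+\omega\sin^2(\theta-\theta_*).$$
This gives the formula for $d$ when $\rho=\infty$, and it settles the case $r=0$. By symmetry, let $r>0$. Since $f'(0)=-2r$ and $\tan\theta_*=2r/(\omega+q)$, we obtain (5), with $0<\theta\le\theta_*<\pi/2$. Therefore
$$d=\omega\sin\theta\,\sin(2\theta_*-\theta)=\tfrac{\omega}{2}\tan\theta\,[\sin2\theta_*+\sin(2\theta_*-2\theta)]\ge r\tan\theta .$$
As $\omega$ is bounded, (5) now gives $r^2\le Cd$, and $\tan^2\theta\le2\rho d$ for finite $\rho$. After the rotation, $r$ has changed by $O(\sqrt d)$ if $\rho<\infty$, and it vanishes if $\rho=\infty$. □

Put $\Delta_k=F(\mathbf x_k)-F(\mathbf x_{k+1})\ge0$, $F_*=\lim F(\mathbf x_k)$, and $\varphi_k=F(\mathbf x_k)-F_*$. Below the level $\epsilon_{12}+\epsilon_{22}$, the two solves cannot both lose their spectral gap. This controls the gradient at the point $\mathbf p_k$ between them.

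**Proposition 1.** *Let $0<\rho\le\infty$, let the solves return arbitrary minimizers, and suppose $F_*<\epsilon_{12}+\epsilon_{22}$. For large $k$,*

$$\mathcal E(\mathbf p_k)+\min\{\mathcal E(\mathbf x_k),\mathcal E(\mathbf y_k)\}\le C\sqrt{\Delta_{k-1}+\Delta_k}, \tag{6}$$

$$\sum_{j\ge k}\sqrt{\Delta_j}\le C\varphi_k^{1-\vartheta}. \tag{7}$$

*Moreover, $\varphi_k$ decays geometrically if $\vartheta=1/2$, and $\varphi_k=O(k^{-1/(2\vartheta-1)})$ otherwise.*

*Proof.* Fix $\eta>0$ with $F(\mathbf x_k)\le\epsilon_{12}+\epsilon_{22}-2\eta$ for large $k$. By symmetry, let $k$ be even. At $\mathbf p_k$ the first term of (3) vanishes. By Lemma 1(b), the second is at most $C\sqrt{F(\mathbf p_k)-F(\mathbf y_k)}$.

Suppose $t\le\epsilon_{22}-\eta$ at $\mathbf p_k$. By Lemma 1(c), $\mathbf y_k$ is within $C\sqrt{F(\mathbf p_k)-F(\mathbf y_k)}$ of $\mathbf p_k$, up to signs. Lemma 2 bounds $r$ at $\mathbf y_k$, so

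$$\mathcal E(\mathbf p_k)^2\le C\,(F(\mathbf p_k)-F(\mathbf x_{k+1})). \tag{8}$$

Otherwise $s\le\epsilon_{12}-\eta$ at $\mathbf p_k$. Then $\mathbf x_k$ is within $C\sqrt{\Delta_k}$ of $\mathbf p_k$, up to signs, and Lemma 2 gives $|r|\le C\sqrt{\Delta_{k-1}}$ at $\mathbf x_k$. In both cases (6) follows.

The rest is the usual Łojasiewicz argument [1, 2]. We may assume that all $\varphi_k$ are positive. Put $a=\varphi_{k-1}\le1$ and $b=\varphi_{k+1}$. By (4) and (6), $b^{2\vartheta}\le C(a-b)$. If $b\ge a/2$, then
$$\sqrt{a-b}\le C(a-b)a^{-\vartheta}\le C(a^{1-\vartheta}-b^{1-\vartheta}).$$
If $b<a/2$, the same final bound follows from $\sqrt{a-b}\le a^{1-\vartheta}$. Summation gives (7).

For $\vartheta=1/2$ we have $b\le Ca/(1+C)$. For $\vartheta>1/2$, the same two cases show that $b^{1-2\vartheta}-a^{1-2\vartheta}$ is bounded below by a positive constant. The rates follow. □

*Proof of Theorem 2.* Lemma 1(a) gives $F(\mathbf y_0)\le\epsilon_{12}+\epsilon_{22}$, and no move increases $F$. The subsequence is provided by (6) and compactness. If $\rho<\infty$, then $\mathbf x_{k+1}-\mathbf y_k\to0$ by Lemma 2. □

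## 4 A perturbed power iteration

The estimate (7) does not bound the length of a solve whose gap closes. In the hardest such case, the iterates follow a power iteration with a slowly varying matrix. We treat it with two lemmas. The first is a Lyapunov argument familiar from stochastic approximation [5].

**Lemma 3.** *Let $\Psi$ and $\chi\ge0$ be continuous on a compact set containing the sequence $z_j$. Suppose $\Psi$ takes finitely many values on $\{\chi=0\}$. Let $0<h_j\le1$ and $e_j\ge0$ satisfy $\sum h_j=\infty$ and $\sum e_j<\infty$. If*
$$\Psi(z_{j+1})-\Psi(z_j)\ge h_j(\chi(z_j)-o(1))-e_j,\qquad\|z_{j+1}-z_j\|\le Ch_j+e_j,$$
*then $\Psi(z_j)$ converges and $\chi(z_j)\to0$.*

*Proof.* Suppose $\Psi(z_j)$ does not converge. Strictly between its lower and upper limits, choose an interval $[a,b]$, $a<b$, on whose preimage $\chi$ is bounded away from zero. For large $j$, any step lowers $\Psi$ by at most $o(1)$, and a step starting in $[a,b]$ lowers it by at most $e_j$. So $\Psi(z_j)$ cannot pass from above $b$ to below $a$ infinitely often, a contradiction.

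Next suppose $\chi(z_j)\ge2\eta>0$ infinitely often. Choose $\tau>0$ so that $\chi$ varies by at most $\eta$ over distances up to $2C\tau$. For a large such $j$, let $l$ be the first index with $h_j+\dots+h_l>\tau$. Then $\chi\ge\eta$ at $z_j,\dots,z_l$, so $\Psi(z_{l+1})-\Psi(z_j)\ge\eta\tau/2-o(1)$. This contradicts the convergence of $\Psi(z_j)$. □

The second lemma uses a moving eigenbasis, as in the asymptotic theory of linear difference equations [7].

**Lemma 4.** *Let the symmetric matrix $N(c)$ and the vector $\ell(c)$ be real analytic near $c=0$, with $\ell(0)=0$. Suppose that*

$$w_{j+1}=\kappa_jN(c_j)w_j+\beta_j\ell(c_j)+e_j, \tag{9}$$

*where $0<c_j\to0$, $\sum|c_{j+1}-c_j|<\infty$, $\sum\|e_j\|<\infty$, $\kappa_j\to\kappa>0$, and $\beta_j\to\beta\ne0$. If $\|w_j\|$ converges and $\kappa N(0)w_j-w_j\to0$, then $w_j$ converges.*

*Proof.* By Rellich's theorem [9, Chap. II, §6], there is an analytic orthogonal matrix $U(c)$ such that $U(c)^TN(c)U(c)$ is diagonal. Replacing $w_j$ by $U(c_j)^Tw_j$ adds a summable error $O(|c_{j+1}-c_j|)$ to (9). So we may take $N$ diagonal, and then any subset of the coordinates obeys a recursion of the form (9). The coordinates with $\kappa N_{ii}(0)\ne1$ tend to zero. Discarding them and rescaling, we may assume $\kappa=1$ and $N(0)=I$.

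We use induction on the dimension. There is nothing to prove in dimension zero, or when $R=\lim\|w_j\|$ vanishes. Otherwise put $z_j=w_j/\|w_j\|$. If $N-N_{11}I$ and $\ell$ vanish identically, then $z_{j+1}-z_j=O(\|e_j\|)$, and we are done. If not, write
$$N(c)=N_{11}(c)I+c^pQ+O(c^{p+1}),\qquad (\beta/R)\,\ell(c)=c^pb+O(c^{p+1}),$$
where $p\ge1$, $Q$ is diagonal, $Q_{11}=0$, and $(Q,b)\ne0$. With $h_j=c_j^p$, normalizing (9) gives
$$z_{j+1}=z_j+h_j(g(z_j)+o(1))+O(\|e_j\|),\qquad g(z)=(I-zz^T)(Qz+b).$$
If $\sum h_j<\infty$, then $z_j$ converges. Assume therefore that $\sum h_j=\infty$.

At a zero of $g$ on the unit sphere, $Qz+b=\nu z$ with $\nu=z^T(Qz+b)$. Either $\nu$ is a diagonal entry of $Q$, or $\sum_i b_i^2/(\nu-Q_{ii})^2=1$. Thus only finitely many $\nu$ occur. Given $\nu$, the coordinates with $Q_{ii}\ne\nu$ equal $b_i/(\nu-Q_{ii})$, while $b_i=0$ for the others. Hence $\nu$ determines the value of $\Psi(z)=\frac12z^TQz+b^Tz$.

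Lemma 3 with $\chi=\|g\|^2$ now gives $g(z_j)\to0$. Since $z_{j+1}-z_j\to0$, the numbers $z_j^T(Qz_j+b)$ converge to one of the finitely many values $\nu$. Consequently, every coordinate with $Q_{ii}\ne\nu$ converges. There is at least one such coordinate, since otherwise $\nu=Q_{11}=0$ and $(Q,b)=0$. The remaining coordinates of $w_j$ form a vector of lower dimension that satisfies (9) and has convergent norm. It converges by induction. □

## 5 Convergence of the decomposition algorithm

We prove Theorem 1 in four steps. Step 1 shows that one of the two vectors converges, and handles the case where both gaps stay open. Steps 2–4 cover the ways in which the other gap can close.

If $F(\mathbf x_k)$ is eventually constant, then by (N) and Lemma 2 the moves eventually leave the point unchanged. That point is stationary by Lemmas 1(b) and 2. We may thus assume that

$$F>F_*\ \text{ at every point visited}. \tag{10}$$

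Then $F_*<\epsilon_{12}+\epsilon_{22}$, and Proposition 1 applies. It gives the asserted rate, since $\vartheta<1$. It remains to prove that the points visited converge. The limit is then stationary by (6). The last assertion of the theorem also follows, because (4) excludes stationary values slightly above $\min F$.

### Step 1. Convergence of one vector

In each move of iteration $k$, both $s$ and $t$ change by $O(\sqrt{\Delta_k})$. By (7), they have limits $s_*\le\epsilon_{12}$ and $t_*\le\epsilon_{22}$, and at least one inequality is strict. Interchanging $H_1$ and $H_2$ only interchanges even and odd iterations, so assume $t_*<\epsilon_{22}$.

By Lemma 1(c), (N), and Lemma 2, a move that lowers $F$ by $d$ changes $v$ by $O(\sqrt d)$. Hence $v$ has a limit $v_*$. If $s_*<\epsilon_{12}$, the same argument applies to $u$ and the proof is complete.

From now on $s_*=\epsilon_{12}$. Adding a multiple of $I$ to $H_i$ does not affect the iterates, so we take $\epsilon_{12}=0$. Let $P$ be the orthogonal projector onto $E=\ker H_1$. For odd $k$, label the six moves from $\mathbf p_k$ to $\mathbf p_{k+2}$ as follows, suppressing $k$:

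$$(u,v)\xrightarrow{\,u\,}(u',v)\xrightarrow{\,\theta\,}(\tilde u,\tilde v)\xrightarrow{\,u\,}(u'',\tilde v)\xrightarrow{\,v,\ \text{rotation},\ v\,}(u^+,v^+).$$

All limits and estimates below refer to large odd $k$. The optimality conditions of the solves read

$$H_2v=tv+\mu u,\qquad H_1u'=-\sigma'u'+\mu'v,\qquad H_1u''=-\sigma''u''+\mu''\tilde v, \tag{11}$$

where $\sigma',\sigma''\ge0$ tend to zero. Applying $P$ gives

$$\sigma'Pu'=\mu'Pv,\qquad\sigma''Pu''=\mu''P\tilde v. \tag{12}$$

The numbers $\delta=\sqrt{F(u',v)-F(u^+,v^+)}$ are summable by (7). By Lemmas 1 and 2,

$$\theta,\quad\tilde v-v,\quad v^+-v,\quad u^+-u'',\quad\sigma''-\sigma',\quad\mu'-u'^TH_2v,\quad\mu''-u''^TH_2v\quad\text{are }O(\delta). \tag{13}$$

The last two estimates come from the bounds on $r$ before the two rotations.

### Step 2. The case where $v_*$ is not an eigenvector of $H_2$

Write $(H_2-t_*I)v_*=\mu_*u_*$ with $\mu_*>0$ and $\|u_*\|=1$. By (11), $\mu u\to\mu_*u_*$. So $u$ approaches the set $\{\pm u_*\}$, and by (13) so does $u''$. It suffices to prove the same for $u'$. Indeed, consecutive first components have a nonnegative inner product, so the sign is then eventually constant.

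Take a subsequence along which $u'\to\bar u$. If $\theta=0$, then (N) gives $u''=u'$, so we may assume $\theta\ne0$ along it. The relations (11) and $\tilde v=u'\sin\theta+v\cos\theta$ are preserved by changing the sign of $(u'',\mu'')$ or of $(u',\mu',\theta)$. We may therefore assume that $u''\to u_*$ and that
$$c:=u'^Tu''\to\bar c=\bar u^Tu_*\ge0.$$
From (11) and (13),

$$\mu''\to\mu_*,\qquad\mu'\to\bar c\mu_*,\qquad H_1u_*=\mu_*v_*,\qquad H_1\bar u=\bar c\mu_*v_*. \tag{14}$$

Since $u''\perp\tilde v$, we have $v^Tu''=-c\tan\theta$. Computing $u'^TH_1u''$ from each of the last two equations in (11) gives

$$(\sigma''-\sigma'-\mu'\tan\theta)\,c=\mu''\sin\theta. \tag{15}$$

By Lemma 1(a), $\sigma''-\sigma'=O(\theta)$. Dividing (15) by $\theta$ shows that $\bar c>0$.

Set $\zeta=\sigma'+\mu'\tan\theta$ and $b=\mu''\cos\theta/\mu'$, so that $b\to1/\bar c$. Then (15) and (12) become
$$(c+b)\,\zeta=c\sigma''+b\sigma',\qquad\sigma''Pu''=b\,\zeta\,Pu'.$$
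If $\sigma'=\sigma''=0$, then $\zeta=0$ and hence $\theta=0$, which was excluded. So $\zeta>0$, and $\sigma''/\zeta\le(c+b)/c$ is bounded. Passing to the limit along a further subsequence, we find $P\bar u=\xi Pu_*$ for some scalar $\xi$.

The vector $w=\bar u-\bar cu_*$ is orthogonal to $u_*$, and it lies in $E$ by (14). Therefore
$$\|w\|^2=w^TPw=(\xi-\bar c)\,w^TPu_*=(\xi-\bar c)\,w^Tu_*=0 .$$
Thus $\bar u=u_*$, as required.

### Step 3. The case where $v_*$ is an eigenvector of $H_2$ and $\epsilon_{11}=\epsilon_{12}$

In this step and the next, $t_*$ is an eigenvalue below $\epsilon_{22}$, so it is the simple eigenvalue $\epsilon_{21}$. We normalize it to zero. Then $H_2\succeq0$, $H_2v_*=0$, and $F_*=0$.

When $\epsilon_{11}=0$, the minimizers in a $u$-solve are the unit vectors of $E\cap v^\perp$. If $Pv_*=0$, then $u''\perp v_*$ and the next $v$-solve reaches $F=0$, contrary to (10). Hence $\|Pv\|$ is bounded away from zero.

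Consider any $u$-solve, starting from $(u,v)$ and lowering $F$ by $d=u^TH_1u$. We have $\|(I-P)u\|\le C\sqrt d$, and $u^TPv=-u^T(I-P)v$. The distance from $u$ to $E\cap v^\perp$ is therefore at most
$$\|(I-P)u\|+|u^TPv|/\|Pv\|\le C\sqrt d.$$
By (N), the solve has length $O(\sqrt d)$. Thus $u$ converges by (7).

### Step 4. The case where $v_*$ is an eigenvector of $H_2$ and $\epsilon_{11}<\epsilon_{12}$

By (13), $\mu'$ and $\mu''$ tend to zero. So by (11), all first components approach $E$. The difficulty is that $E$ may have any dimension. Lemma 1(a) and (d) give $Pv_*=0$. Define
$$G(\sigma)=(H_1+\sigma I)^{-1}(I-P),\qquad K(t)=(H_2-tI)^{-1}(I-v_*v_*^T),$$
with the inverses taken on $E^\perp$ and $v_*^\perp$ respectively. Near zero, $K(t)$ is positive definite on $v_*^\perp$, and $G$ and $K^{1/2}$ are analytic. The matrix $M=PK(0)P$ is positive definite on $E$. By (11),

$$v=v_0v_*+\mu K(t)u,\qquad v_0:=v_*^Tv\to1. \tag{16}$$

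Here $\mu\ne0$. Otherwise $t=0$ and $F(u',v)\le0$, contrary to (10). It follows that $Pv=\mu PK(t)u\ne0$. Lemma 1(d) and (10) then give

$$0<\sigma'<t. \tag{17}$$

**(a) Reduction to one recursion.** By (12) and (17), the vectors $Pv$, $P\tilde u$, and $P\tilde v$ are multiples of $Pu'$. The same holds for $Pu''$. If $\sigma''>0$, this follows from (12). If $\sigma''=0$, Lemma 1(d) shows that the eigenspace of minimizers for that solve contains $E$. By (N), $u''$ is the normalized projection of $\tilde u$ onto that eigenspace, so $Pu''$ is a multiple of $P\tilde u$.

The norms of $Pu'$ and $Pu''$ tend to one, and $\tilde u^Tu''\ge0$. Hence $Pu''$ is a positive multiple of $Pu'$, and
$$\|P(u'-u'')\|=\big|\,\|Pu'\|-\|Pu''\|\,\big|\le\|(I-P)(u'-u'')\|.$$
On the other hand, (11) and (13) give
$$H_1(u'-u'')=-\sigma'(u'-u'')+\big((u'-u'')^TH_2v\big)v+O(\delta).$$
Since $\sigma'\to0$, $H_2v\to0$, and $H_1$ is invertible on $E^\perp$, these two relations imply $u''-u'=O(\delta)$. Thus

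$$u^+=u'+O(\delta). \tag{18}$$

Inserting (16) into $u'=\mu'(H_1+\sigma'I)^{-1}v$, we obtain

$$u'=\kappa\,(P+\sigma'G(\sigma'))K(t)u+v_0\mu'G(\sigma')v_*,\qquad\kappa=\mu\mu'/\sigma'. \tag{19}$$

**(b) The leading order.** Let $z=Pu/\|Pu\|$. By (19), $Pu'=\kappa(Mz+o(1))$. So $|\kappa|$ is bounded above and away from zero, and $u^Tu'\ge0$ forces $\kappa>0$. With (18), this gives
$$z^+=Mz/\|Mz\|+o(1).$$
Put $\Psi(z)=z^TMz$ and $\chi(z)=\Psi(Mz/\|Mz\|)-\Psi(z)$. For unit $z\in E$, the Cauchy–Schwarz inequality gives
$$\frac{z^TM^3z}{z^TM^2z}\ge\frac{z^TM^2z}{z^TMz}\ge z^TMz,$$
with equality throughout only at eigenvectors. Lemma 3 with $h_j=1$ shows that $Mz-mz\to0$ for a single eigenvalue $m>0$. Consequently $\kappa\to1/m$, $u'-u\to0$, and $u^TK(t)u\to m$. From (16) and the definition of $\kappa$,

$$t=\mu^2(m+o(1)),\qquad\sigma'=\mu\mu'(m+o(1)). \tag{20}$$

**(c) The last term in (19).** Let $\gamma=-v_*^TG(0)v_*$. Since $v_*^Tu'=\mu'v_*^TG(\sigma')v$, the relation $u'^Tv=0$ and (16) give
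$$\mu'(\gamma+o(1))=\mu(m+o(1)).$$
By (17) and (20), $0<\mu'/\mu\le1+o(1)$. Hence $\gamma>0$ and $\mu'/\mu\to\tau:=m/\gamma$.

If $\tau\ne1$, then $\mu'-u'^TH_2v=\mu(\tau-1+o(1))$. By (13), $\mu$ and $\mu'$ are $O(\delta)$, so the last term in (19) is summable.

If $\tau=1$, then $\delta^2\le F(u',v)=t-\sigma'=o(\mu^2)$. The vector $\mu u=(H_2-tI)v$ is a Lipschitz function of $v$, so $\mu^+u^+-\mu u=O(\delta)=o(|\mu|)$. As $u^+-u\to0$, we get $\mu^+/\mu\to1$. The sign of $\mu$ is therefore eventually constant, and $\beta:=v_0\mu'/\sqrt t$ has a nonzero limit.

**(d) Conclusion.** The differences $t-\sigma'=F(u',v)-F_*$ are summable, by the rate in Proposition 1. So we may replace $\sigma'$ by $t$ in the matrices of (19) at the cost of a summable error. Put $c=\sqrt t$, $w=K(t)^{1/2}u$, and
$$N(c)=K(c^2)^{1/2}\big(P+c^2G(c^2)\big)K(c^2)^{1/2},\qquad\ell(c)=c\,K(c^2)^{1/2}G(c^2)v_* .$$
If $\tau\ne1$, take instead $\ell=0$ and $\beta=1$. By (13), (18), and (19),
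$$w^+=\kappa N(c)w+\beta\ell(c)+e,\qquad\textstyle\sum\|e\|<\infty .$$

We check the remaining hypotheses of Lemma 4. The numbers $c=\|H_2^{1/2}v\|$ are positive, tend to zero, and have increments $O(\delta)$. By (b), $\kappa\to1/m$, $\|w\|^2\to m$, and
$$N(0)w=K(0)^{1/2}Mz+o(1)=mw+o(1).$$
Hence $w$ converges. Since $K(0)$ is invertible on $v_*^\perp$ and $v_*^Tu\to0$, the vector $u$ converges. By (13) and (18), the other first components have the same limit. This completes the proof of Theorem 1. □

## 6 Generic matrices

We now prove Theorem 3. After identifying the exceptional matrices and establishing the rate, we follow the strategy of [10]. The local stable set of a saddle point is null, and so are its preimages. Both facts need direct proofs here, because the rule (5) is not smooth.

### Step 1. The exceptional matrices

For almost every pair, $H_1$, $H_2$, and $D$ have simple eigenvalues, and $H_1$ and $H_2$ have no common eigenvector. We claim that, also for almost every pair,

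$$\Gamma:=q\,\det(H_1-sI)\,\det(H_2-tI)\,\det\operatorname{Hess}F\ne0\quad\text{at every stationary point}. \tag{21}$$

For fixed $(u,v)$, stationarity imposes $2n-3=\dim\mathcal M$ independent linear conditions on $(H_1,H_2)$. The stationary quadruples $(H_1,H_2,u,v)$ therefore form an analytic vector bundle $\mathcal Z$ over $\mathcal M$. It has the same dimension as the space of pairs, and it is connected because $n\ge3$.

Let $\mathbf e_i$ be the coordinate vectors. Take $(u,v)=(\mathbf e_1,\mathbf e_2)$ and
$$H_1=\begin{bmatrix}0&1\\1&0\end{bmatrix}\oplus2I,\qquad H_2=\begin{bmatrix}1&1\\1&0\end{bmatrix}\oplus2I.$$
This quadruple lies in $\mathcal Z$, with $s=t=0$ and $q=1$. In the coordinates of Section 2, half the Hessian is the positive definite form $2\|\xi\|^2+2\|\eta\|^2-2\xi^T\eta+\theta^2$. So the analytic function $\Gamma$ is not identically zero on $\mathcal Z$. Its zero set is null, and so is the projection of that set onto the space of pairs.

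We assume all of these generic properties for the rest of the section.

### Step 2. Linear convergence

If $F(\mathbf x_k)$ is eventually constant, the iterates stop at a stationary point, as in Section 5. Otherwise Proposition 1 applies, with $\vartheta=1/2$ by (21). Let $\mathbf x_*$ be an accumulation point of $\mathbf p_k$. It is stationary and satisfies $s\le\epsilon_{12}$ and $t\le\epsilon_{22}$. By (21), both inequalities are strict and $\omega>0$.

By Lemmas 1(c) and 2, a move that starts near $\mathbf x_*$ and lowers $F$ by $d$ has length at most $C\sqrt d$, even if $\rho=\infty$. In view of (7), once $k$ is large and $\mathbf p_k$ is close enough to $\mathbf x_*$, the iterates never leave this neighborhood. They converge to $\mathbf x_*$ with $\|\mathbf x_k-\mathbf x_*\|\le C\sqrt{\varphi_k}$, which decays geometrically.

### Step 3. The local stable set of a saddle point

Let $\mathbf x_*=(u_*,v_*)$ be the limit of some run, and suppose it is not a strict local minimizer. Near $\mathbf x_*$, the solves have solutions that are unique up to sign and analytic. Let $\Phi(v)$ be the minimum of $F(\cdot,v)$. Its Hessian at $v_*$ is the Schur complement of a positive definite block of $\operatorname{Hess}F$. Hence the quadratic part $\mathcal Q$ of $\Phi$, in a chart centered at $v_*$, is nonsingular and takes a negative value.

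For even $k$, let $T$ map the second component of $\mathbf x_k$ to that of $\mathbf x_{k+2}$. At $\mathbf x_*$ we have $r=0$ and $q\ne0$, with $q>0$ if $\rho=\infty$. So near $\mathbf x_*$, (5) is the product of a smooth function vanishing at $\mathbf x_*$ and a Lipschitz function. It follows that, for some matrix $L$,
$$T(h)-T(h')=L(h-h')+o(\|h-h'\|)\qquad(h,h'\to0).$$

By (8), $\Phi(Th)\le\Phi(h)-\|\nabla\Phi(h)\|^2/C$. Comparing second order terms gives $\mathcal Q(Lh)\le\mathcal Q(h)-\|h\|^2/C$. Consequently, in a small ball,
$$\mathcal Q(Th-Th')\le\mathcal Q(h-h').$$
Let $W$ be the Borel set of points whose orbits stay in this ball and tend to $0$. Iterating the last inequality gives $\mathcal Q(h-h')\ge0$ for $h,h'\in W$. So a line parallel to a fixed negative direction of $\mathcal Q$ meets $W$ at most once. By Fubini's theorem, $W$ is null.

### Step 4. Preimages of null sets

There are finitely many stationary points. It therefore suffices to show that each iteration pulls null sets back to null sets, as a map of the unit sphere modulo sign. An even iteration is the composition of a $u$-solve, a $v$-solve, and the map from the output $v$ of that solve to the rotated vector $\tilde u$. Odd iterations are symmetric.

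*The solves.* For almost every $a$, Lemma 1 gives $\epsilon_1<\lambda(a)<\epsilon_2$. The minimizer $z$ is then unique up to sign and is not an eigenvector. Moreover, $\pm a$ is the normalization of $(H-z^THz\,I)z$, which is a smooth function of $z$. Hence preimages of null sets are null.

*The rotation.* After a $v$-solve, $(H_2-tI)v=\mu u$. Put $\psi(v)=\mu r=v^T(H_2-tI)Dv$. At a unit eigenvector $e$ of $H_2$ with eigenvalue $b$, the gradient of $\psi$ on the sphere is $(H_2-bI)De$. This is nonzero, since $b$ is simple and $e$ is not an eigenvector of $H_1$. So $\psi\ne0$ almost everywhere. Where $\psi\ne0$, formulas (2) and (5) show that $\tilde u$ is parallel to $(H_2-a_i(v)I)v$ for $i=1$ or $2$, where
$$a_1=t+2\rho\psi,\qquad a_2=t+2\psi/(\omega+q).$$
The first branch is absent if $\rho=\infty$. Both functions are analytic on $\{\psi\ne0\}$. On the second branch, $\xi=(H_2-a_2I)v$ is an eigenvector of the compression of $D$ to the plane of $\xi$ and $v$, so

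$$(\xi^TDv)\,\|\xi\|^2=(\xi^TD\xi)(\xi^Tv). \tag{22}$$

Neither $a_i$ equals an eigenvalue $b$ of $H_2$ on an open set. The polynomial $a_1$ is nonconstant on the sphere, since at each eigenvector of $H_2$ it equals the corresponding eigenvalue. If $a_2=b$ on an open set, then (22) with $\xi=(H_2-bI)v$ is a polynomial identity on $\mathbb R^n$. Replacing $v$ by $v+e$ gives $\xi^TDe=0$ for all $\xi\perp e$, which makes $e$ a common eigenvector.

Thus, off a closed null set, $a_i(v)$ is not an eigenvalue of $H_2$, and the normalization $\Xi_i(v)$ of $(H_2-a_i(v)I)v$ has no zero coordinate in the eigenbasis of $H_2$. The fiber of $\Xi_i$ over $\xi$ consists of points $\pm v(a)$, where $v(a)$ is the normalization of $(H_2-aI)^{-1}\xi$.

- For $i=1$, the parameter solves $a=a_1(v(a))$. The right side is a bounded rational function of $a$, so there are finitely many solutions.
- For $i=2$, (22) becomes $\big(D\xi-(\xi^TD\xi)\xi\big)^T(H_2-aI)^{-1}\xi=0$. Inspection of the residues shows that there are finitely many solutions unless $\xi$ is an eigenvector of $D$. The fibers over these eigenvectors lie on finitely many curves. They are null because $n\ge3$, and we remove them.

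Each $\Xi_i$ is now analytic, with finite fibers, on an open set of full measure. By the constant rank theorem, its Jacobian cannot vanish on an open set. So $\Xi_i$ is a local diffeomorphism almost everywhere, and it pulls null sets back to null sets. This proves Theorem 3. □

## 7 Examples

**Arbitrary tie-breaking can cause cycling.** Let $n=3$ and $H_1=-H_2=\mathbf e_1\mathbf e_2^T+\mathbf e_2\mathbf e_1^T$. Both quadratic forms vanish on $\mathbf e_1^\perp$ and on $\mathbf e_2^\perp$. Hence
$$(\mathbf e_3,\mathbf e_2)\xrightarrow{\,u\,}(\mathbf e_1,\mathbf e_2)\xrightarrow{\,v\,}(\mathbf e_1,\mathbf e_3)\xrightarrow{\,v\,}(\mathbf e_1,\mathbf e_2)\xrightarrow{\,u\,}(\mathbf e_3,\mathbf e_2)$$
is a valid sequence of solves, and both rotations have $\theta=0$. None of these points is stationary. Along the cycle, $F=0=\epsilon_{12}+\epsilon_{22}$. So (N) cannot simply be dropped from Theorem 1, nor the strict inequality from Theorem 2.

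**A gap can close at the solution.** Let $H_1=\operatorname{diag}(0,1,1)$ and $H_2=\operatorname{diag}(0,2,3)$. Since $u_1^2+v_1^2\le1$ on $\mathcal M$, we have $F\ge2-v_1^2$. The global minimizers are the pairs $(u,\pm\mathbf e_1)$, with $u$ anywhere on the unit circle of $\mathbf e_1^\perp$. Under the hypotheses of Theorem 1, every nonterminating run that starts near them falls under Step 4 of Section 5.

**The limit need not be a global minimizer.** Let $H_1=\operatorname{diag}(0,1,3)$ and $H_2=\operatorname{diag}(0,3,2)$. The point $(\mathbf e_1,\mathbf e_3)$ is stationary, with value $2$, with $q=1$, and with half Hessian $\|\xi\|^2+\|\eta\|^2+\theta^2$. However, $F(\mathbf e_2,\mathbf e_1)=1$. Both subproblems at $(\mathbf e_1,\mathbf e_3)$ have a simple lowest eigenvalue, so under (N) the moves are continuous nearby and fix this point. As they do not increase $F$, nearby starting points remain nearby. All of this persists under small changes of the matrices. Thus "local" cannot be replaced by "global" in Theorem 3.

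## 8 Conclusions

With nearest-point tie-breaking and the stepsize rule of [6], the decomposition algorithm converges for all symmetric matrices and all feasible starting points. The gradient is controlled between the two solves, where at least one spectral gap stays open. When the other gap closes, convergence follows from the multiplier identity (15), a projection estimate, or a perturbed power iteration.

For generic matrices of order at least three, convergence is linear, needs no stepsize restriction, and almost always ends at a strict local minimizer. We have not determined whether the entire sequence converges for $\rho=\infty$ and exceptional matrices. The more general coupling constraints of [4] are also not treated here.

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531–547.

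[2] H. Attouch and J. Bolte, *On the convergence of the proximal algorithm for nonsmooth functions involving analytic features*, Math. Program., 116 (2009), pp. 5–16.

[3] M. Barrault, *Développement de méthodes rapides pour le calcul de structures électroniques*, PhD thesis, École Nationale des Ponts et Chaussées, 2005.

[4] M. Barrault, E. Cancès, W. W. Hager, and C. Le Bris, *Multilevel domain decomposition for electronic structure calculations*, J. Comput. Phys., 222 (2007), pp. 86–109.

[5] M. Benaïm, *Dynamics of stochastic approximation algorithms*, in Séminaire de Probabilités XXXIII, Lecture Notes in Math. 1709, Springer, 1999, pp. 1–68.

[6] G. Bencteux, E. Cancès, W. W. Hager, and C. Le Bris, *Analysis of a quadratic programming decomposition algorithm*, SIAM J. Numer. Anal., 47 (2010), pp. 4517–4539. Numbering follows INRIA Research Report 6288.

[7] Z. Benzaid and D. A. Lutz, *Asymptotic representation of solutions of perturbed systems of linear difference equations*, Stud. Appl. Math., 77 (1987), pp. 195–221.

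[8] B. Gao, X. Liu, X. Chen, and Y. Yuan, *A new first-order algorithmic framework for optimization problems with orthogonality constraints*, SIAM J. Optim., 28 (2018), pp. 302–332.

[9] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.

[10] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, *First-order methods almost always avoid saddle points*, arXiv:1710.07406.

[11] S. Łojasiewicz, *Ensembles semi-analytiques*, IHES lecture notes, 1965.

[12] L. Peng and R. Vidal, *Block coordinate descent on smooth manifolds: convergence theory and twenty-one examples*, arXiv:2305.14744.

[13] L. Wang, B. Gao, and X. Liu, *Multipliers correction methods for optimization problems over the Stiefel manifold*, arXiv:2011.14781.

[14] Y. Xu, *On the convergence of higher-order orthogonality iteration*, arXiv:1504.00538.
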